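\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}

\begin{document}
\title{Distributed Detection-Estimation with Unknown Sensor Defects: Convergence Without Chattering, the Exact SNR Threshold, and Cram\'er--Rao Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ sensors observes either an unknown scalar in Gaussian noise or, if defective, noise alone. The mixed detection-estimation (MDE) algorithm of Zhou \emph{et al.} couples local decisions on the defects with a consensus+innovations estimator. Its convergence theorem assumes a fixed undirected graph and two vanishing gains. We prove that the decisions almost surely become constant in finite time, and that the estimates converge, on time-varying directed networks and from arbitrary initial decisions. For balanced networks our condition is also necessary for convergence to a nonzero limit. The proof rules out chattering by a monotone comparison of data sets, and it also settles a conjecture of Fagnani, Fosson and Ravazzi. We then show that, when the defect probability is at most one half, MDE matches the mean-squared error of the ideal estimator exactly when the signal-to-noise ratio (SNR) exceeds $4\ln n-8\ln\ln n$ by a diverging amount (for one exceptional defect probability, $8$ becomes $16$). Finally, dithering the local thresholds removes this requirement and attains the Cram\'er--Rao bound at every fixed positive SNR, with the same messages.
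\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{sensor} whose transducer has failed may go on transmitting, and it cannot recognize the failure from its own reading. A network without a fusion center must then decide which readings to trust while it is estimating the quantity on which those decisions depend.

Earlier work on this problem falls into three groups. The first feeds hard local decisions into a running average. Zhou \emph{et al.} \cite{Zhou} introduced the MDE algorithm for the signal-or-noise model. Their Theorem~1 states convergence on a fixed connected undirected graph when both gains vanish and their ratio diverges. Their Theorems~3 and~4 state that the limit behaves like the ideal estimator as the SNR and $n$ grow, without relating the two. For a model in which faulty sensors have a larger variance, Fagnani, Fosson and Ravazzi \cite{FFR} proved convergence for a fixed symmetric matrix with positive eigenvalues and a regularly decaying gain. They conjectured that the eigenvalue condition can be dropped. The second group concerns distributed $k$-means, either by completing a consensus between reassignments \cite{Rikos} or by solving a relaxed problem \cite{KS}. The third uses soft decisions. The distributed EM algorithms of \cite{SP13,SP18} come close to the Cram\'er--Rao bound in simulations and have a local convergence analysis. Hard assignments are known to be asymptotically biased \cite{BW}, with a bias that decays exponentially in the SNR \cite{SBB}.

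In this paper we strengthen both the convergence theorem and the performance theorems of \cite{Zhou}. The main obstacle to convergence is \emph{chattering}: the estimates could approach the decision boundary of some node, whose decision would then switch forever. Such a boundary repels the centralized iteration. In a network, however, the disagreement between nodes can be much larger than one step of that iteration, so the repulsion alone proves nothing. The last lemma of \cite[Appendix~B]{Zhou} takes the boundary decision to be eventually constant. We prove instead that chattering occurs only on a null set of observations. The argument needs no symmetry, no spectral condition and no regularity of the gains. We then analyze all the points to which the algorithm can converge. This gives the exact SNR requirement of MDE, and shows that a change of thresholds makes it efficient from every choice of initial decisions.

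Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:inter} contains two averaging lemmas, and Section~\ref{sec:conv} proves convergence. Sections~\ref{sec:stat} and~\ref{sec:asym} analyze the limit, and Section~\ref{sec:concl} concludes.

\section{Network Model}\label{sec:model}

Node $i\in\{1,\dots,n\}$, $n\ge2$, observes $y_i=h_i\theta+w_i$. All $h_i$ and $w_i$ are independent, $w_i\sim N(0,\sigma^2)$, and $h_i\in\{0,1\}$ has known mean $p_1\in(0,1)$. Put $p_0=1-p_1$, $\lambda=\ln(p_1/p_0)$, $\SNR=\theta^2/\sigma^2$, and
\[
r(y;x)=\Big[1+\exp\Big(-\lambda-\frac{2xy-x^2}{2\sigma^2}\Big)\Big]^{-1},
\]
so that $r(y_i;\theta)=\E(h_i\mid y_i)$. A bar denotes the average over the nodes, and $\circ$ the entrywise product.

We use two benchmarks. The ideal estimator $\hat\theta_{\rm Ideal}$ averages the valid observations. Disregarding the event that there are none, $\Var(\hat\theta_{\rm Ideal})\sim\sigma^2/(np_1)$. When the $h_i$ are unknown, the Cram\'er--Rao bound is $\sigma^2/(n\mathcal I)$, where
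\[
\mathcal I=\sigma^{-2}\E[(y_1-\theta)^2r(y_1;\theta)^2].
\]
This is a continuous function of the SNR. It satisfies $0<\mathcal I<p_1$, because
\begin{equation}\label{eq:p1}
\E[(y_1-\theta)^2r(y_1;\theta)]=\E[h_1w_1^2]=p_1\sigma^2 .
\end{equation}

Communication is described by matrices $W(t)$, and innovation by gains $\alpha(t)\in[0,1]$. Throughout, $\sum_t\alpha(t)=\infty$, every column of $W(t)$ sums to one, and $W(t)$ is entrywise nonnegative for $t$ larger than some $t_0$. Random networks that are independent of the observations and thresholds are covered by conditioning. We consider two classes, each with a constant $\eta>0$.
\begin{itemize}
\item The network is \emph{balanced} if, for $t>t_0$, the rows of $W(t)$ also sum to one and $W_{ii}(t)\ge\eta$.
\item It is \emph{uniformly mixing} if $\alpha(t)\to0$ and, for some $B$, all entries of $W(t+B)\cdots W(t+1)$ are at least $\eta$ for every $t\ge t_0$.
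\end{itemize}
The second class contains every fixed primitive column-stochastic matrix. It also contains the push-sum weights \cite{KDG,NO} on directed graphs whose unions over windows of bounded length are strongly connected.

For a finite interval $T$ of times and a nonempty proper subset $S$ of the nodes, write
\[
\alpha(T)=\sum_{t\in T}\alpha(t),\qquad f_S(T)=\sum_{t\in T}\sum_{i\in S,\,j\notin S}W_{ij}(t),
\]
and $f_S(t)=f_S(\{t\})$. In a balanced network $f_S=f_{S^c}$ after $t_0$.

\section{Distributed MDE Algorithm}\label{sec:alg}

Node $i$ holds $m\ge1$ thresholds $c_{i1},\dots,c_{im}$, fixed before the algorithm starts. Define
\[
g_{il}(x)=c_{il}+2y_ix-x^2,\qquad \chi_i(x)=\frac1m\sum_{l=1}^m\ind\{g_{il}(x)\ge0\}.
\]
We study two rules.
\begin{itemize}
\item The \emph{MAP rule} of \cite{Zhou} has $m=1$ and $c_{i1}=2\sigma^2\lambda$.
\item In the \emph{dithered rule}, node $i$ draws one independent uniform variable $\xi_i\in(0,1)$ and sets
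\[
c_{il}=2\sigma^2\Big(\lambda-\ln\frac{l-1+\xi_i}{m-l+1-\xi_i}\Big).
\]
\end{itemize}
Under the dithered rule, $g_{il}(x)\ge0$ means $r(y_i;x)\ge(l-1+\xi_i)/m$. Hence
\begin{equation}\label{eq:unb}
\E(\chi_i(x)\mid y_i,h_i)=r(y_i;x).
\end{equation}

The algorithm runs a positive and a negative branch.

Step 1. \emph{Initialization.} Choose $\hat h_i^\pm(1)\in\{0,1/m,\dots,1\}$ as arbitrary Borel functions of the data. Set $u^\pm(0)=y\circ\hat h^\pm(1)$, $s^\pm(0)=\hat h^\pm(1)+\delta\one$ and $\tilde y(0)=y$, where $\delta>0$.

Step 2. \emph{Detection.} For $t>1$, set $\hat h_i^\pm(t)=\chi_i(\hat\theta_i^\pm(t))$.

Step 3. \emph{Averaging.} With $\alpha=\alpha(t)$ and $W=W(t)$, set
\begin{align*}
u^\pm(t)&=(1-\alpha)Wu^\pm(t-1)+\alpha\,y\circ\hat h^\pm(t),\\
s^\pm(t)&=(1-\alpha)Ws^\pm(t-1)+\alpha\,(\hat h^\pm(t)+\delta\one),\\
\tilde y(t)&=(\alpha I+(1-\alpha)W)\,\tilde y(t-1).
\end{align*}

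Step 4. \emph{Estimation.} Set
\begin{align*}
\hat\theta_i^+(t+1)&=\max\{u_i^+(t)/s_i^+(t),0\},\\
\hat\theta_i^-(t+1)&=\min\{u_i^-(t)/s_i^-(t),0\},
\end{align*}
reading a ratio with zero denominator as $0$. The output $\hat\theta_i(t+1)$ is the first value if $\tilde y_i(t)\ge0$, and the second otherwise.

The algorithm of \cite{Zhou} is the MAP rule with
\begin{equation}\label{eq:orig}
W(t)=I-\frac{\beta(t)}{1-\alpha(t)}L
\end{equation}
and a particular initialization. Here $L$ is the graph Laplacian, and their variable $v$ is our $s-\delta\one$.

\section{Main Results}\label{sec:main}

Our connectivity condition is that, for every nonempty proper $S$ and every $\varepsilon>0$,
\begin{equation}\label{eq:C}
\lim_{t\to\infty}\ \inf\{f_S(T):\min T\ge t,\ \alpha(T)\ge\varepsilon\}=\infty. \tag{C}
\end{equation}

\begin{thm}\label{thm:conv}
Take either rule and any initial decisions.

(a) Let the network be balanced and satisfy \eqref{eq:C}, or let it be uniformly mixing. Then, almost surely, all $\hat\theta_i(t)$ converge to a common limit $\hat\theta$. The decisions in the branch with the sign of $\bar y$ equal $\chi_i(\hat\theta)$ from some finite time on, and
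\begin{equation}\label{eq:fix}
\hat\theta=\Pi\left(\frac{\sum_i\chi_i(\hat\theta)y_i}{\sum_i\chi_i(\hat\theta)+n\delta}\right),
\end{equation}
where $\Pi$ projects onto $[0,\infty)$ if $\bar y\ge0$ and onto $(-\infty,0]$ otherwise. On that half-line, $\hat\theta$ is a strict local maximizer of
\[
H(x)=\frac1m\sum_{i,l}\max\{g_{il}(x),0\}-n\delta x^2 .
\]

(b) Let the network be balanced and violate \eqref{eq:C}. Then the event that all $\hat\theta_i(t)$ converge to a common nonzero limit, with eventually constant decisions in the corresponding branch, has probability zero.
\end{thm}

Theorem~\ref{thm:conv} is proved in Section~\ref{sec:conv}, for Lebesgue-almost every $y$, so it does not depend on the noise being Gaussian. For the MAP rule, $H$ is, up to constants and the term in $\delta$, the joint log-likelihood maximized over the sensing modes. If moreover $p_1\ge1/2$, then $\chi_i(0)=1$, and \eqref{eq:fix} forces $\hat\theta\ne0$ whenever $\bar y\ne0$. In that case \eqref{eq:C} is necessary and sufficient for the conclusion of (a) on balanced networks.

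The hypotheses of \cite[Theorem~1]{Zhou} include \eqref{eq:orig} on a connected graph, $\alpha,\beta\to0$ and $\beta/\alpha\to\infty$. Such a network is balanced and has $f_S(t)\ge\beta(t)$, so that theorem is a special case of (a). Condition \eqref{eq:C} also permits a small constant $\beta$, and unbounded outages. For example, let $\alpha(t)=1/(t+1)$ and let a connected graph with fixed weights be active only at certain times. Activity at the times $k^2$ is enough, and activity at the times $2^k$ is not.

Since the decisions freeze, the limit can be read out at a geometric rate.

\begin{cor}\label{cor:geo}
In Theorem~\ref{thm:conv}(a), let $P(t)$ be column-stochastic matrices satisfying the product condition of uniform mixing. In each branch let the nodes also run
\begin{align*}
u^\circ(t)&=P(t)u^\circ(t-1)+y\circ(\hat h(t)-\hat h(t-1)),\\
s^\circ(t)&=P(t)s^\circ(t-1)+\hat h(t)-\hat h(t-1),
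\end{align*}
from $u^\circ(1)=u(0)$, $s^\circ(1)=s(0)$. Then almost surely, in the selected branch,
$\Pi(u_i^\circ(t)/s_i^\circ(t))-\hat\theta=O(e^{-n\eta t/B})$.
\end{cor}

The method also applies to the algorithm of \cite{FFR}. After a rescaling, that algorithm starts from $u(0)=s(0)=0$ and has the following form, with constants $\delta,\Delta>0$:
\begin{equation}\label{eq:ffr}
\begin{aligned}
u(t)&=(1-\alpha(t))Pu(t-1)+\alpha(t)\,y\circ(\hat h(t)+\delta\one),\\
s(t)&=(1-\alpha(t))Ps(t-1)+\alpha(t)(\hat h(t)+\delta\one),
\end{aligned}
\end{equation}
and $\hat h_i(t+1)=\ind\{|y_i-u_i(t)/s_i(t)|<\Delta\}$.

\begin{thm}\label{thm:ffr}
Let $P$ be primitive and doubly stochastic, and let $\alpha(t)\to0$. For almost every $y$, the decisions in \eqref{eq:ffr} are eventually equal to constants $\hat h_i$, and all $u_i(t)/s_i(t)$ converge to $\hat\theta=\sum_j(\hat h_j+\delta)y_j/\sum_j(\hat h_j+\delta)$. Moreover, $\hat h_i=\ind\{|y_i-\hat\theta|<\Delta\}$.
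\end{thm}

The proof is in the Appendix. It removes the positive-eigenvalue hypothesis from \cite[Theorem~4.1]{FFR}, as conjectured in Section~5 of that paper. It also removes symmetry and the regularity of the gain.

We turn to the accuracy of $\hat\theta$. Let $n\to\infty$ with $p_1$ and $\sigma$ fixed. The signal, $\delta$, $m$, the initial decisions and the network may all depend on $n$, provided that Theorem~\ref{thm:conv}(a) applies and, for some fixed $A>0$,
\begin{equation}\label{eq:regime}
A^{-1}\le\SNR\le n^A,\qquad n\delta^2\,\SNR\to0 .
\end{equation}
The second condition makes precise the neglect of $\delta$ in \cite{Zhou}. Some upper bound on the SNR is needed, since all sensors fail with probability $p_0^n$.

\begin{thm}\label{thm:map}
Take the MAP rule with $p_1\ge1/2$. Assume \eqref{eq:regime} and $\SNR\to\infty$. Let
\[
\mathcal B=\sqrt{\frac{p_0}{2\pi p_1}}\;e^{-\SNR/8}\times
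\begin{cases}4(2-\lambda)/\SNR,&\lambda\ne2,\\-32/\SNR^2,&\lambda=2.\end{cases}
\]
Then $\Var(\hat\theta)/\Var(\hat\theta_{\rm Ideal})\to1$, and
\begin{align*}
\E\hat\theta-\theta&=(1+o(1))\operatorname{sgn}(\theta)\,\sigma\mathcal B+o(n^{-1/2}),\\
\frac{\E(\hat\theta-\theta)^2}{\Var(\hat\theta_{\rm Ideal})}&=(1+o(1))(1+np_1\mathcal B^2).
\end{align*}
The last ratio tends to one if and only if
\[
\SNR-4\ln n+8\ln\ln n\to+\infty ,
\]
with $16$ in place of $8$ when $\lambda=2$.
\end{thm}

Theorem~\ref{thm:map} is proved in Section~\ref{sec:asym}. The ideal variance in \cite[Theorem~4]{Zhou} tends to zero, so we compare ratios. The threshold is about half of $8\ln n$, the SNR at which the expected number of detection errors vanishes when $\theta$ is known. The restriction $p_1\ge1/2$ is needed for arbitrary initial decisions, since otherwise the state in which every sensor is rejected is absorbing.

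\begin{thm}\label{thm:dith}
Take the dithered rule with any $p_1\in(0,1)$ and any $m=m(n)\ge1$, and assume \eqref{eq:regime}. Then $\E\hat\theta-\theta=o(n^{-1/2})$ and
\[
1-o(1)\le\frac{\E(\hat\theta-\theta)^2}{\sigma^2/(n\mathcal I)}\le1+\frac{p_1/\mathcal I-1}{m}+o(1),
\]
with asymptotic equality on the right when $m=1$. In particular, the Cram\'er--Rao bound is attained throughout \eqref{eq:regime} if $m\to\infty$, however slowly. For every choice of $m$, $\E(\hat\theta-\theta)^2/\Var(\hat\theta_{\rm Ideal})\to1$ if and only if $\SNR\to\infty$.
\end{thm}

This is also proved in Section~\ref{sec:asym}. The messages do not depend on $m$, and $m=1$ keeps the decisions binary. Imputing missing labels with random numbers that stay fixed across iterations is the idea of simulated EM \cite{Ruud,Nielsen}, for which a variance excess of order $1/m$ is known. The point of Theorem~\ref{thm:dith} is that the guarantee holds for whichever limit the distributed loop reaches, in mean square, and uniformly over the SNR range \eqref{eq:regime}.

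\section{Intermediate Results for Proofs}\label{sec:inter}

In this section and in Sections~\ref{sec:agree} and~\ref{sec:chat}, the network is as in Theorem~\ref{thm:conv}(a). Then $\alpha(t)\to0$; under \eqref{eq:C} this follows from $f_S(t)\le n$. The first lemma uses the standard energy argument across a cut \cite{NOOT,TN}.

\begin{lem}\label{lem:contr}
There are $\mu<1$ and a norm in which every $W(t)$, $t>t_0$, is nonexpansive, with the following property. For each $\varepsilon>0$, all sufficiently large times can be divided into consecutive finite intervals $T$ such that $\alpha(T)\le2\varepsilon$ and the product of the $W(t)$ over $T$ multiplies the norm of every zero-sum vector by at most $\mu$.
\end{lem}
\begin{IEEEproof}
For a uniformly mixing network take the $\ell^1$ norm, intervals of length $B$, and $\mu=1-n\eta$.

For a balanced network take the $\ell^2$ norm and successive shortest intervals with $\alpha(T)\ge\varepsilon$. Late intervals have $\alpha(T)\le2\varepsilon$ and $f_S(T)\ge1$ for all $S$. Let $x\ne0$ have zero sum, and let $R=\max x_i-\min x_i$, so that $\|x\|^2\le nR^2$. The sorted entries have a gap of at least $R/n$. Let $S$ be the set of nodes above it.

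The iterates remain in the initial range. One step lowers their minimum over $S$, and raises their maximum over $S^c$, by at most $f_S(t)R$ each. The gap therefore stays at least $R/(2n)$ while the flow already used is below $1/(4n)$. For a doubly stochastic $W$ with diagonal at least $\eta$,
\begin{align*}
\|x\|^2-\|Wx\|^2&=\sum_i\sum_{j<k}W_{ij}W_{ik}(x_j-x_k)^2\\
&\ge\eta\sum_{i\ne j}W_{ij}(x_i-x_j)^2 .
\end{align*}
Sum this over the steps up to and including the one at which the flow reaches $1/(4n)$. The squared norm drops by at least $\eta R^2/(16n^3)$, so $\mu^2=1-\eta/(16n^4)$ works.
\end{IEEEproof}

Let $\pi(t)=W(t)\cdots W(t_0+1)\one$. Its entries sum to $n$. They are eventually bounded below by $1$ in the balanced case and by $n\eta$ in the uniformly mixing case.

\begin{lem}\label{lem:track}
If $X(t)=(1-\alpha(t))W(t)X(t-1)+\alpha(t)a(t)$ with $a(t)$ bounded, then $X(t)-\bar X(t)\pi(t)\to0$. Also, if $\bar y\ne0$, every $\tilde y_i(t)$ eventually has the sign of $\bar y$.
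\end{lem}
\begin{IEEEproof}
The vector $e=X-\bar X\pi$ has zero sum. It obeys the same recursion with the zero-sum input $a-\bar a\pi$, whose norm is at most some $K$. Across an interval of Lemma~\ref{lem:contr}, $\|e\|$ becomes at most $\mu\|e\|+2\varepsilon K$. Inside the interval it grows by at most $2\varepsilon K$. Hence $\limsup\|e\|\le4\varepsilon K/(1-\mu)$ for every $\varepsilon>0$.

The matrices $\alpha I+(1-\alpha)W$ eventually dominate $W/2$ entrywise, so they satisfy the same network hypotheses with other constants. Let $\tilde\pi$ be their analogue of $\pi$. The zero-sum vector $\tilde y(t)-\bar y\tilde\pi(t)$ tends to zero by Lemma~\ref{lem:contr}, which proves the second claim.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

We condition on the thresholds. Almost surely they are all nonzero, except under the MAP rule with $p_1=1/2$, where they are all zero. Replacing $y$ by $-y$ exchanges the branches, so we treat the positive branch and drop the superscript on its variables. We first show that its estimates converge, and then that the limit avoids the decision boundaries.

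\subsection{Convergence of the Estimates}\label{sec:agree}

The next proof is a potential argument of the kind used for fictitious play with identical interests \cite{MS}.

\begin{lem}\label{lem:agree}
For every $y$, all $\hat\theta_i^+(t)$ converge to a common $b\ge0$.
\end{lem}
\begin{IEEEproof}
Write $\hat h_i(t)=m^{-1}\sum_ld_{il}(t)$ with $d_{il}(t)\in\{0,1\}$, where $d_{il}(t)=\ind\{g_{il}(\hat\theta_i^+(t))\ge0\}$ for $t>1$. Define $q(t)\in[0,1]^{nm}$ by $q(0)=d(1)$ and
$q(t)=(1-\alpha(t))q(t-1)+\alpha(t)d(t)$. Put
\[
J(q,x)=\frac1m\sum_{i,l}q_{il}g_{il}(x)-n\delta x^2 .
\]
This is a strictly concave quadratic in $x$. Its maximizer over $x\ge0$ is
\[
x(q)=\max\left\{\frac{m^{-1}\sum q_{il}y_i}{m^{-1}\sum q_{il}+n\delta},\,0\right\}.
\]
Because the columns of $W(t)$ sum to one, the numerator and denominator at $q(t)$ are $n\bar u(t)$ and $n\bar s(t)$. Since $\bar s\ge\delta$, Lemma~\ref{lem:track} shows that the $s_i(t)$ are eventually bounded below by a positive constant and that
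\begin{equation}\label{eq:close}
\hat\theta_i^+(t+1)-x(q(t))\to0 .
\end{equation}

The functions $F(q)=J(q,x(q))$ and $G(q)=H(x(q))-F(q)\ge0$ are continuous. By \eqref{eq:close}, $d_{il}(t+1)$ can differ from $\ind\{g_{il}(x(q(t)))\ge0\}$ only when $g_{il}(x(q(t)))=o(1)$. Thus $J(d(t+1),x(q(t)))=H(x(q(t)))-o(1)$. As $J$ is affine in $q$,
\begin{align}
F(q(t+1))&\ge J(q(t+1),x(q(t)))\nonumber\\
&=F(q(t))+\alpha(t+1)\big[G(q(t))-o(1)\big].\label{eq:asc}
\end{align}
If $G(q)=0$, then either $q$ is a vertex of the cube or $x(q)$ is a root of some $g_{il}$. So $x(q)$ lies in a fixed finite set $\mathcal E$, and $F(q)\in H(\mathcal E)$.

The sequence $F(q(t))$ converges. Otherwise, choose a nondegenerate closed interval that lies strictly between its lower and upper limits and misses $H(\mathcal E)$. By compactness, $G$ is bounded away from zero when $F$ is in this interval, so at late times \eqref{eq:asc} makes $F$ increase there. The increments of $F$ tend to zero, so it cannot cross the interval downward infinitely often. This is a contradiction.

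Suppose a limit point $q^*$ of $q(t)$ has $G(q^*)>0$. Choose $\varepsilon,\gamma>0$ with $G\ge2\gamma$ within sup-distance $3\varepsilon$ of $q^*$. Start at a late time when $q(t)$ is within $\varepsilon$ of $q^*$, and continue until the sum of the gains first reaches $\varepsilon$. The iterates stay within $3\varepsilon$ of $q^*$, so $F$ gains at least $\gamma\varepsilon$. This happens infinitely often, which contradicts the convergence of $F(q(t))$.

All limit points of $x(q(t))$ therefore lie in $\mathcal E$. This bounded sequence has vanishing increments, so it converges. Now apply \eqref{eq:close}.
\end{IEEEproof}

\subsection{Exclusion of Chattering}\label{sec:chat}

In cooperative dynamical systems, a set containing no two ordered points is null \cite{Hirsch}. The MDE recursion is not monotone. It becomes monotone in one suitably chosen observation, however, once it is near a boundary and its finite past is fixed.

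\begin{lem}\label{lem:chat}
For almost every $y$, the limit $b$ of Lemma~\ref{lem:agree} is not a positive root of any $g_{kl}$.
\end{lem}
\begin{IEEEproof}
Discard the null set on which some $g_{kl}$ has a double root or two different nodes share a nonzero root. Suppose $b>0$ and $g_{kl}(b)=0$. Put $\rho=y_k-b\ne0$ and $z(t)=u(t)-b\,s(t)$. Then $z(t)\to0$, and
\begin{equation}\label{eq:z}
\begin{aligned}
z(t)&=(1-\alpha(t))W(t)z(t-1)+\alpha(t)a(t),\\
a_i(t)&=\hat h_i(t)(y_i-b)-\delta b .
\end{aligned}
\end{equation}
Near $b$, the function $g_{kl}(x)=(x-b)(2\rho-(x-b))$ has the sign of $\rho(x-b)$. Also $s_k(t)>0$ eventually. Hence, for large $t$,
\begin{equation}\label{eq:relay}
\begin{aligned}
\hat h_i(t+1)&=h_i^*\quad(i\ne k),\\
\hat h_k(t+1)&=\gamma_0+\gamma_1\ind\{\rho z_k(t)\ge0\},
\end{aligned}
\end{equation}
with constants $h_i^*,\gamma_0,\gamma_1\in\{0,1/m,\dots,1\}$.

\emph{Choice of a coordinate.} For an index $j$, let $R(t)$ be the vector multiplying $y_j$ in $u(t)$ when the decisions are regarded as given. It obeys the recursion of Lemma~\ref{lem:track}, with input $\hat h_j(t)$ at node $j$ and zero elsewhere.

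Case 1: some $j\ne k$ has $h_j^*>0$. Choose such a $j$. Then $n\bar R(t)\to h_j^*>0$, and the root $b$ does not depend on $y_j$.

Case 2: all $h_i^*$ vanish. Choose $j=k$. From $\bar z(t)\to0$ we get $\rho\bar R(t)\to\delta b>0$. Since $\bar R\ge0$, it follows that $\rho>0$ and $\lim\bar R(t)>0$. Thus $b=y_k-\sqrt{y_k^2+c_{kl}}>0$. This forces $y_k>0$ and $c_{kl}<0$, and
\[
b=\frac{|c_{kl}|}{y_k+\sqrt{y_k^2+c_{kl}}}
\]
is strictly decreasing in $y_j$.

In both cases Lemma~\ref{lem:track} gives a time $t_1\ge t_0$ such that $R(t_1)\ge0$, $s(t_1)\ge0$, and \eqref{eq:relay} holds for $t\ge t_1$. Call
\[
\big(k,l,\operatorname{sgn}\rho,j,t_1,\hat h(1),\dots,\hat h(t_1),h^*,\gamma_0,\gamma_1\big)
\]
a \emph{type} of $y$. There are countably many types, and the $y$ that admit a given type form a Borel set. By Fubini's theorem, it suffices to show that this set meets each line parallel to the $j$th axis at most once.

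\emph{Comparison.} Suppose $y$ and $y'$ have a common type and differ only in that $y_j<y_j'$. Primes denote quantities computed from $y'$. Then $b'\le b$ and $\rho'\ge\rho$, and $\rho,\rho'$ have the same sign. The decisions agree up to time $t_1$, so entrywise
\[
z'(t_1)-z(t_1)=(y_j'-y_j)R(t_1)+(b-b')s(t_1)\ge0 .
\]
The function $\rho(\gamma_0+\gamma_1\ind\{\rho z_k\ge0\})$ is nondecreasing in $z_k$ for either sign of $\rho$. It is also nondecreasing in $\rho$ as long as that sign is fixed. So for $t\ge t_1$, the inequality $z'(t)\ge z(t)$ implies $a'(t+1)\ge a(t+1)$. Since $W(t+1)\ge0$, it then implies $z'(t+1)\ge z(t+1)$.

By induction these inequalities hold for all $t\ge t_1$. Moreover $a_j'-a_j\ge\kappa>0$, where $\kappa=h_j^*(y_j'-y_j)$ in Case~1 and $\kappa=\delta(b-b')$ in Case~2. Summing \eqref{eq:z} over the nodes and using $\sum\alpha(t)=\infty$ gives
\[
\liminf_{t\to\infty}\sum_i\big(z_i'(t)-z_i(t)\big)\ge\kappa .
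\]
This contradicts $z(t)\to0$ and $z'(t)\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:conv} and Corollary~\ref{cor:geo}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
(a) Let $\bar y>0$. By Lemma~\ref{lem:track}, every node eventually outputs the positive branch, so $\hat\theta=b$. By Lemma~\ref{lem:chat}, for almost every $y$ some $g_{il}(b)$ can vanish only if $b=0$ and the thresholds are all zero. In that situation every node with $y_i>0$ eventually has $\hat h_i(t)=1$. Then $\sum_i\hat h_i(t)y_i\ge n\bar y$, so $\liminf\bar u(t)>0$, which contradicts $b=0$.

Hence no $g_{il}(b)$ vanishes, and $d(t)$ is eventually the constant vector $d=(\ind\{g_{il}(b)\ge0\})$. Then $q(t)\to d$ and $b=x(d)$, which is \eqref{eq:fix}. Near $b$ we have $H=J(d,\cdot)$, so $b$ is a strict local maximizer.

(b) There are $S$, $\varepsilon>0$, $M<\infty$ and arbitrarily late intervals $T$ with $\alpha(T)\ge\varepsilon$ and $f_S(T)\le M$. Suppose the event in (b) occurs, say with limit $b>0$ and final decisions $\hat h$. Since $s(t)$ is bounded, $z=u-bs\to0$. Equation \eqref{eq:z} holds with an eventually constant input $a$. Summing over all nodes gives $\sum_ia_i=0$, that is, $b=\sum\hat h_iy_i/(\sum\hat h_i+n\delta)$. In particular $\hat h\ne0$.

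Write $z_S$ and $a_S$ for sums over $S$. Balance gives $|(W(t)z)_S-z_S|\le2f_S(t)\|z\|_\infty$, so
\[
z_S(t)-z_S(t-1)=\alpha(t)(a_S+o(1))+o(1)f_S(t).
\]
Summing over the intervals $T$ shows that $a_S=0$. On the other hand,
\[
a_S=\sum_{i\in S}\hat h_iy_i-\nu\sum_i\hat h_iy_i,\qquad
\nu=\frac{\sum_{i\in S}(\hat h_i+\delta)}{\sum_i(\hat h_i+\delta)}\in(0,1).
\]
This is a nonzero linear form in $y$. So the event lies in a finite union of hyperplanes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:geo}]
By telescoping, once the decisions are constant, $n\bar u^\circ$ and $n\bar s^\circ$ are the numerator and denominator in \eqref{eq:fix}. Define $\pi$ from the matrices $P(t)$. From then on, the zero-sum vectors $u^\circ-\bar u^\circ\pi$ and $s^\circ-\bar s^\circ\pi$ shrink in $\ell^1$ norm by the factor $1-n\eta$ every $B$ steps. The entries of $\bar s^\circ\pi$ are eventually at least $n\eta\delta$, and the bound follows.
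\end{IEEEproof}

\section{Statistics of the Limit}\label{sec:stat}

In this section the hypotheses of Theorem~\ref{thm:map} or Theorem~\ref{thm:dith} hold. By scaling and symmetry we take $\sigma=1$ and $\theta>0$. It is enough to argue along subsequences on which $\theta$ has a limit in $(0,\infty]$. The constant $C$ does not depend on $n$ or $m$ and may change from line to line.

Let $\zeta_i(x)=\chi_i(x)(y_i-x)$, let $\Psi_n(x)$ be its average over $i$, and let $\Psi=\E\Psi_n$. For a generic sensor we write $Y,h,w,\chi,\zeta$. Put $w^*=\max_i|w_i|$, and let $\varphi$ and $Q$ be the standard normal density and tail. We use only the following consequences of \eqref{eq:fix}. Always $|\hat\theta|\le\theta+w^*$, and on $\{\bar y>0\}$,
\begin{equation}\label{eq:score}
\hat\theta\ge0,\quad\Psi_n(\hat\theta)\le\delta\hat\theta,\quad\text{with equality if }\hat\theta>0 .
\end{equation}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. Suppose the $X_i$ are i.i.d., each of their moments is bounded uniformly in $n$, and $\E X_i^2\le v$. Rosenthal's inequality \cite{Ros} gives $\E|\bar X-\E X_1|^k\le C_k((v/n)^{k/2}+n^{1-k})$ for $k\ge2$. By Markov's inequality, w.o.p.
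\begin{equation}\label{eq:ros}
|\bar X-\E X_1|\le n^{1/10}\big(\sqrt{v/n}+1/n\big).
\end{equation}
This holds simultaneously for polynomially many families with common moment bounds.

\subsection{Location of All Fixed Points}

\begin{lem}\label{lem:loc}
There is a constant $C_0$ such that, w.o.p., $\bar y>0$, $\hat\theta\ge\theta-C_0$, and either $\hat\theta\le\theta+C_0$ or $w^*>\sqrt{5\ln n}$.
\end{lem}
\begin{IEEEproof}
Applying \eqref{eq:ros} to $y_i/\theta$ gives $\bar y>0$ w.o.p.

Let $0\le x\le\theta$. A valid sensor with $w_i\ge0$ has $2y_ix-x^2\ge0$, and so $\chi_i(x)\ge\chi_i(0)$. At an invalid sensor, $g_{il}(x)\ge0$ implies $x\le2|w_i|+|c_{il}|^{1/2}$. Therefore
\[
\zeta_i(x)\ge(\theta-x)h_i\ind\{w_i\ge0\}\chi_i(0)-U_i ,
\]
where $U_i=3|w_i|+m^{-1}\sum_l|c_{il}|^{1/2}$. The moments of $U_i$ are bounded uniformly in $m$. For the dithered rule this follows from Jensen's inequality, since $c_{il}$ has a fixed logistic law when $l$ is chosen uniformly. The variable $\chi_i(0)$ is independent of $(h_i,w_i)$. Its mean is $p_1$ under the dithered rule, and $1$ under the MAP rule with $p_1\ge1/2$. By \eqref{eq:ros}, w.o.p.
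\[
\Psi_n(x)\ge(\theta-x)p_1^2/4-C\quad\text{for all }x\in[0,\theta].
\]
For large $C_0$ and $x\le\theta-C_0$, this exceeds $1>\delta x$. So \eqref{eq:score} gives the lower bound.

For the upper bound, take $C_0\ge\max\{10,|\lambda|\}$ to be a large integer. For integers $k\in[C_0,\sqrt{5\ln n}]$, let $N_k$ count the sensors with $w_i>k$. Let $M_k$ count the valid sensors with $w_i\in[k/2+2,k/2+3]$ and, under the dithered rule, $\xi_i\le1/2$.

Suppose $x-\theta\in[k,k+1]$. A sensor counted by $M_k$ has $x-y_i\ge2$ and $y_i-x/2\ge1$. Hence $r(y_i;x)\ge1/2$, $\chi_i(x)\ge1/2$, and $\zeta_i(x)\le-1$. Every sensor has $\zeta_i(x)\le\max\{w_i-k,0\}$. So on $\{w^*\le\sqrt{5\ln n}\}$,
\begin{equation}\label{eq:up}
n\Psi_n(x)\le\sum_{k\le j\le\sqrt{5\ln n}}N_j-M_k .
\end{equation}
For $C_0$ large,
\[
\E M_k\ge\tfrac12np_1\varphi(k/2+3)\ge2ne^{-k^2/6}\ge2n^{1/6}.
\]
Chernoff bounds give, w.o.p.\ for all these $j$ and $k$, $M_k\ge ne^{-k^2/6}$ and $N_j\le2ne^{-j^2/2}+\ln^2n$. The right side of \eqref{eq:up} is then at most $4ne^{-k^2/2}+\ln^3n-ne^{-k^2/6}$, which is negative for large $n$. Thus \eqref{eq:score} fails on $[\theta+C_0,\theta+\sqrt{5\ln n}]$. Since $\hat\theta\le\theta+w^*$, the lemma follows.
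\end{IEEEproof}

\subsection{The Mean Estimating Equation}

Let $\mathcal X=[\max\{0,\theta-C_0\},\theta+C_0]$. Write $\osc_K$ for the supremum minus the infimum over an interval $K$.

\begin{lem}\label{lem:pop}
For large $n$ the following hold.

(a) Each moment of $\sup_{\mathcal X}|\zeta|$ is bounded, and $\E(\osc_K\zeta)^2\le C|K|$ for every interval $K\subset\mathcal X$.

(b) There is $x_0\in\mathcal X$ such that $\Psi(x)=-D(x)(x-x_0)$ on $\mathcal X$, where $1/C\le D\le C$ and $D(x)-D(x_0)\to0$ uniformly over $|x-x_0|\le n^{-1/3}$. Under the dithered rule, $x_0=\theta$ and $D(x_0)=\mathcal I$.

(c) If $\theta\to\infty$, then $D\to p_1$ uniformly on $\mathcal X$, $x_0-\theta\to0$, and $\E\zeta(x_0)^2\to p_1$.
\end{lem}
\begin{IEEEproof}
Put $\omega=1+|Y-\theta|$. If $\theta$ is large, $x\in\mathcal X$ and $|w|\le\theta/4$, then $|r(Y;x)-h|\le e^{|\lambda|-\theta^2/8}$. Also $\Pr\{|w|>\theta/4\}\le2e^{-\theta^2/32}$. Hence, for each $k$, as $\theta\to\infty$,
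\begin{equation}\label{eq:sep}
\sup_{x\in\mathcal X}\E\big[\omega^k|r(Y;x)-h|\big]\to0 .
\end{equation}
The same holds with $\chi$ in place of $r$. This follows from \eqref{eq:unb} for the dithered rule, and from $|\chi-h|\le2|r-h|$ for the MAP rule. So $\E[\omega^kr]$ and $\E[\omega^k\chi]$ are bounded on $\mathcal X$. For bounded $\theta$ this last statement is immediate.

(a) We claim that $\E[\omega^k\osc_K\chi]\le C_k|K|$. Under the dithered rule, $\chi$ is a nondecreasing function of $r$ with conditional mean $r$. Therefore
\[
\E(\osc_K\chi\mid Y)=\osc_Kr\le\int_K|Y-x|\,r(Y;x)\,dx,
\]
which gives the claim. Under the MAP rule, $\chi(x)=\ind\{Y\ge\tau(x)\}$ with $\tau(x)=x/2-\lambda/x$. The interval $\tau(K)$ has length at most $|K|$ and lies within $O(1)$ of $\theta/2$. There the density $f_Y$ of $Y$ is at most $e^{-\theta^2/9}$, and the claim follows again. Now use $\osc_K\zeta\le|K|+C\omega\osc_K\chi$, together with $\osc_K\chi\le1$ and $|\zeta(\theta)|\le\omega\chi(\theta)$.

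(b) and (c). Under the dithered rule, $\Psi(x)=\E[(Y-x)r(Y;x)]$, and
\[
\Psi'(x)=\E\big[-r+(Y-x)^2r(1-r)\big].
\]
Thus $\Psi(\theta)=\E[hw]=0$ and, by \eqref{eq:p1}, $\Psi'(\theta)=-\mathcal I$. Under the MAP rule,
\[
\Psi'(x)=-\Pr\{Y\ge\tau(x)\}+(x-\tau(x))\tau'(x)f_Y(\tau(x)).
\]
Given a zero $x_0$ of $\Psi$, we take $D(x)=-\int_0^1\Psi'(x_0+v(x-x_0))\,dv$.

Let $\theta\to\infty$. Under both rules, \eqref{eq:sep} and the bound on $f_Y$ give $\Psi'\to-p_1$ uniformly on $\mathcal X$, and $\Psi(\theta)\to0$. So $\Psi$ has a unique zero $x_0=\theta+o(1)$ in $\mathcal X$. Also $\zeta(x_0)-hw\to0$ in mean square. This proves (b) and (c) in this case.

There remains the dithered rule with bounded $\theta$. Here $D$ is jointly continuous in $(x,\theta)$ and equals $\mathcal I>0$ at $x=\theta$. By compactness, it suffices to show that $\Psi(x)$ has the strict sign of $\theta-x$ for every $x\ge0$. We use the classical single-crossing argument for monotone likelihood ratios.

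Fix $x\ge0$, and put $\psi(y)=(y-x)r(y;x)$ and $\Gamma(v)=\E\psi(v+w)$. Then $\Psi(x)=p_0\Gamma(0)+p_1\Gamma(\theta)$. This expression vanishes when the true parameter is $x$, so $\Psi(x)=p_1(\Gamma(\theta)-\Gamma(x))$. Since $r$ is nondecreasing in $y$, we have $\Gamma(x)=\E[w\,r(x+w;x)]\ge0$. The function $\psi$ is negative below $x$ and increases strictly from $0$ to infinity above $x$. So $\psi-\Gamma(x)$ changes sign exactly once, at some $y_0$. With $\Lambda(y)=\varphi(y-\theta)/\varphi(y-x)$,
\[
\frac{\Psi(x)}{p_1}=\int(\psi(y)-\Gamma(x))(\Lambda(y)-\Lambda(y_0))\varphi(y-x)\,dy .
\]
For $y\ne y_0$ the integrand has the strict sign of $\theta-x$, as required.
\end{IEEEproof}

\section{Asymptotic Analysis}\label{sec:asym}

We keep the conventions of Section~\ref{sec:stat}. Put $D_0=D(x_0)$ and $V=\E\zeta(x_0)^2$. Both performance theorems follow from one expansion.

\begin{lem}\label{lem:lin}
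$\E\hat\theta=x_0+o(n^{-1/2})$ and $n\Var(\hat\theta)=V/D_0^2+o(1)$.
\end{lem}
\begin{IEEEproof}
Let $Z=\Psi_n(x_0)/D_0$. It has mean zero, variance $V/(nD_0^2)$, and $\E Z^4=O(n^{-2})$. It suffices to show that $\E(\hat\theta-x_0-Z)^2=o(1/n)$.

Put $e_n=\Psi_n-\Psi$. Take a grid of $O(n^2)$ points in $\mathcal X$ that contains $x_0$ and has mesh at most $n^{-2}$. By Lemma~\ref{lem:pop}(a), we may apply \eqref{eq:ros} to $\zeta(x_0)$, to $\zeta(x)-\zeta(x_0)$ at each grid point, and to the oscillation of $\zeta$ on each cell. The last has mean $O(1/n)$. Hence w.o.p.\ $|e_n(x_0)|\le Cn^{-2/5}$ and, for all $x\in\mathcal X$,
\begin{equation}\label{eq:mod}
|e_n(x)-e_n(x_0)|\le Cn^{-2/5}|x-x_0|^{1/2}+Cn^{-9/10}.
\end{equation}
Let $\Omega_1$ be the event on which these bounds and the conclusion of Lemma~\ref{lem:loc} hold. Let $\Omega=\Omega_1\cap\{w^*\le\sqrt{5\ln n}\}$.

On $\Omega$ we have $\hat\theta\in\mathcal X$. Moreover $\hat\theta\ne0$. Indeed, if $0\in\mathcal X$ then the rule is the dithered one and $\Psi_n(0)\ge\theta/C-Cn^{-2/5}>0$. So \eqref{eq:score} reads
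\[
D(\hat\theta)(\hat\theta-x_0)=e_n(\hat\theta)-\delta\hat\theta ,
\]
where $\delta\hat\theta=o(n^{-1/2})$ by \eqref{eq:regime}. This first gives $|\hat\theta-x_0|\le Cn^{-2/5}$. Then \eqref{eq:mod} gives $e_n(\hat\theta)=e_n(x_0)+O(n^{-3/5})$. Therefore
\[
\hat\theta-x_0=(1+o(1))Z+o(n^{-1/2})
\]
uniformly on $\Omega$, and $\Omega$ contributes $o(1/n)$.

Since $\Pr(\Omega^c)\to0$, the Cauchy--Schwarz inequality gives $\E[Z^2;\Omega^c]=o(1/n)$. On $\Omega_1^c$ we use $|\hat\theta-x_0|\le2\theta+C_0+w^*$. This contributes $o(1/n)$, because $\Omega_1$ holds w.o.p.\ and $\theta^2\le n^A$. On $\Omega_1\setminus\Omega$ we have $\theta-C_0\le\hat\theta\le\theta+w^*$, so the contribution is at most
\[
n\E\big[(2C_0+|w|)^2;\,|w|>\sqrt{5\ln n}\big]=O(n^{-3/2}\ln n).
\]
This is also $o(1/n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:map}]
Lemmas~\ref{lem:pop}(c) and~\ref{lem:lin} give $n\Var(\hat\theta)\to1/p_1$ and $x_0-\theta=(1+o(1))\Psi(\theta)/p_1$. Let $\tau=\theta/2-\lambda/\theta$. Then $p_1\varphi(\tau-\theta)=p_0\varphi(\tau)$, and so
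\begin{align*}
\Psi(\theta)&=p_1\varphi(\tau-\theta)+p_0\big(\varphi(\tau)-\theta Q(\tau)\big)\\
&=p_0\varphi(\tau)\big[2-\theta Q(\tau)/\varphi(\tau)\big].
\end{align*}
Here $p_0\varphi(\tau)\sim\sqrt{p_0p_1/(2\pi)}\,e^{-\theta^2/8}$. In the bracket, insert the expansion $Q(\tau)/\varphi(\tau)=\tau^{-1}-\tau^{-3}+3\tau^{-5}+O(\tau^{-7})$. The leading effects of misses and false alarms cancel, and the bracket equals
\[
\frac{4(2-\lambda)}{\theta^2}-\frac{8(\lambda^2-6\lambda+12)}{\theta^4}+O(\theta^{-6}).
\]
Hence $x_0-\theta\sim\mathcal B$. Lemma~\ref{lem:lin} now gives the bias, and adding its square to the variance gives the mean-squared error.

Let $k=2$ if $\lambda\ne2$ and $k=4$ if $\lambda=2$. Then $n\mathcal B^2\to0$ exactly when
\[
\SNR/4+k\ln\SNR-\ln n\to\infty .
\]
This expression increases with the SNR. At $\SNR=4\ln n-4k\ln\ln n+c$ with $c$ fixed, it tends to $c/4+k\ln4$. The stated criterion follows.
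\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dith}]
Here $x_0=\theta$ and $D_0=\mathcal I$. Lemma~\ref{lem:lin} gives the bias bound and $n\E(\hat\theta-\theta)^2=V/\mathcal I^2+o(1)$. By \eqref{eq:unb},
\[
V=\mathcal I+\E\big[(Y-\theta)^2\Var(\chi(\theta)\mid Y)\big].
\]
Given $Y$, the $m$ indicators in $\chi(\theta)$ have means $r_1,\dots,r_m$ whose average is $r=r(Y;\theta)$, and at most one of them is random. By concavity,
\[
\Var(\chi(\theta)\mid Y)=\frac1{m^2}\sum_lr_l(1-r_l)\le\frac{r(1-r)}m ,
\]
with equality for $m=1$. Then \eqref{eq:p1} gives $\mathcal I\le V\le\mathcal I+(p_1-\mathcal I)/m$, which proves the two inequalities.

By Lemma~\ref{lem:pop}(c), $\mathcal I\to p_1$ as $\SNR\to\infty$. On bounded SNR ranges, $\mathcal I$ stays away from both $0$ and $p_1$. These two facts give the remaining assertions.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

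The decisions of MDE almost surely freeze on general time-varying networks, and on balanced networks the cut condition \eqref{eq:C} cannot be weakened. With MAP thresholds, ideal accuracy requires an SNR of about $4\ln n$. With dithered thresholds any diverging SNR suffices, and a slowly growing number of thresholds attains the Cram\'er--Rao bound at fixed SNR as well. We have not bounded the random time at which the decisions freeze, so the rate in Corollary~\ref{cor:geo} is asymptotic. Lemma~\ref{lem:chat} uses the order of the real line, and vector parameters would need another argument.

\appendix[Proof of Theorem~\ref{thm:ffr}]

The network $W(t)=P$ is uniformly mixing, so Lemma~\ref{lem:track} applies. In the proof of Lemma~\ref{lem:agree}, take $m=1$, $d=\hat h$, $g_i(x)=\Delta^2-(y_i-x)^2$, and
\[
J(q,x)=\sum_iq_ig_i(x)-\delta\sum_i(y_i-x)^2,\qquad x\in\mathbb R,
\]
with $H(x)=\max_{q\in[0,1]^n}J(q,x)$. The maximizer in $x$ is $x(q)=\sum(q_i+\delta)y_i/\sum(q_i+\delta)$. At $q(t)$, its numerator and denominator differ from $n\bar u(t)$ and $n\bar s(t)$ by $O(\prod_{t'\le t}(1-\alpha(t')))=o(1)$. So \eqref{eq:close} holds for the ratios $u_i/s_i$, and the rest of that proof is unchanged. All the ratios therefore converge to a common $b$.

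For almost every $y$ the points $y_i\pm\Delta$ are distinct. Suppose $b=y_k-\rho$ with $\rho=\pm\Delta$. The decisions of the other nodes are then eventually constant. The vector $z=u-bs$ tends to zero and obeys the recursion in \eqref{eq:z} with $a_i=(\hat h_i+\delta)(y_i-b)$. For large $t$,
\[
a_k(t+1)=\rho\big(\delta+\ind\{\rho z_k(t)>0\}\big),
\]
which is nondecreasing in $z_k(t)$. Choose any $j\ne k$. The point $y_k-\rho$ does not depend on $y_j$, and the coefficient of $y_j$ in $u(t)$ is nonnegative. The comparison in Lemma~\ref{lem:chat} thus applies with $\kappa=\delta(y_j'-y_j)$, and such $y$ form a null set.

For all other $y$, the decisions are eventually $\hat h_i=\ind\{|y_i-b|<\Delta\}$. Then $q(t)\to\hat h$ and $b=x(\hat h)$, as claimed. \hfill$\blacksquare$

\end{document}
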